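# Walls of high Morse index between a minimum and its transition states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative minimization algorithm approaches a transition state through subproblems whose Hessian differs from that of the potential by a matrix of rank one. Such a subproblem can be convex only where the Hessian of the potential has at most one negative eigenvalue. We show that this region need not connect a local minimum to any transition state. In every dimension $d\ge2$ there is a polynomial double well, with exactly three critical points, in which each minimum is enclosed by a wall where the Hessian is negative definite. A search by convex subproblems then needs corrections of the full rank $d$. For an arbitrary smooth well, we determine exactly how much the Hessian must change to create a wall of index $k$. We also give an explicit polynomial of degree eight in $d=4n$ variables with a wall of index $n$, and a variant in $7n+1$ variables whose wall has inverse polynomial thickness. The consequences for algorithms concern convex subproblems and continuous motion through regions of low index. They do not cover methods that take nonconvex steps.

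*Keywords:* Saddle point; Transition states; Energy landscape; Iterative minimization; Morse index

## 1. Introduction

The rate at which a molecular system leaves a metastable state is governed by the index-1 saddle points of its potential energy, called transition states. If the final state is known, a transition state can be found by relaxing a path, as in the string method [1]. If only the initial minimum is known, one usually walks uphill from it, guided by the lowest eigenvector of the Hessian. The dimer method [2] and the gentlest ascent dynamics [3] belong to this second family.

Gao, Leng and Zhou recast such walks as the iterative minimization formulation (IMF) [4] and developed it into the iterative minimization algorithm (IMA) [5]. Each cycle reverses the potential along the lowest eigenvector and minimizes the resulting function. This function is strictly convex near the current point if that point lies in the index-1 region, where one Hessian eigenvalue is negative and the others are positive. A local minimum lies in the convex region instead. In [5, Section 3.5] it is therefore proposed to move first to a branching point on the boundary of the convex region. The question of which branching point is best is left open.

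Later theory also concentrates on the index-1 region. Levitt and Ortner [6] estimated the region of attraction of dimer-type dynamics, and showed that these dynamics can cycle. Gu, Zhang, Zhang and Zhou [7] added a proximal term that makes the subproblem well posed on compact subsets of the index-1 region. Chemists have long known that a particular reaction path can leave the valley and run along a ridge [8,9]. This leaves the possibility that some other path always joins the minimum to a transition state through points of index at most one. There is reason to expect such a path, because every energy level of a well contains a point of index at most one (Remark 1).

We show that there need be no such path, and that allowing more unstable modes does not restore it. The obstruction is a *wall of index $k$*: the boundary of a region that contains the minimum and no other critical point, on which the Hessian has at least $k$ negative eigenvalues. Our results are the following.

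- Every smooth well acquires a wall of any prescribed index $k\le d$ after an arbitrarily small change of the energy and the force. The change needed in the Hessian is exactly a max-min value of the $k$-th eigenvalue (Theorem 1). In particular, a polynomial double well can have walls of index $d$ (Corollary 1).
- Walls of index proportional to $d$ occur for polynomials of degree eight, and they can have thickness $d^{-O(1)}$ (Theorem 2 and Corollary 2).

For these potentials, with $k\ge2$, no sequence of convex IMA subproblems leads from any branching point of the minimum to a transition state.

Both constructions use ideas from other fields. The first adapts the wiggled hypersurfaces of the holonomic approximation theorem of Eliashberg and Mishachev [10] and the corrugations of convex integration [11,12]. Holonomic approximation already produces a function with negative definite Hessian near a wiggled sphere. We add control away from the sphere, which excludes new critical points and gives the exact threshold. The second construction combines a nested form of the mountain-climbing problem [13] with the known fact that a quadratic parametrization turns a nonzero gradient into negative curvature [14]. The proofs do not depend on these works.

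Section 2 defines walls and relates them to the IMA. Section 3 treats an arbitrary well, and Section 4 gives the polynomial example. Section 5 is a summary. The transition states of the example are located in Appendix A.

## 2. Iterative minimization and walls

### 2.1. The problem

Let $V$ be a smooth potential on $\mathbb R^d$ with $d\ge2$. Write $H=\nabla^2V$, and let $\lambda_1(x)\le\dots\le\lambda_d(x)$ be the eigenvalues of $H(x)$. The *index* of a point $x$, critical or not, is the number of negative eigenvalues of $H(x)$. Matrix norms are operator norms.

Let $x_0$ be a nondegenerate local minimum. Its *convex region* is the component of $\{\lambda_1>0\}$ that contains it. Its *branching points* are the boundary points of this region.

**Definition.** A *wall of index $k$* around $x_0$ is the boundary of a bounded open set $\Omega\ni x_0$ such that $\lambda_k<0$ on $\partial\Omega$ and $x_0$ is the only critical point in $\overline\Omega$.

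The last condition is essential. The outer slope of a crater can be concave, but it encloses the critical points on the rim. A wall in our sense separates the minimum from all other critical points.

**Remark 1.** A level set is never a wall of index 2. Let $\Omega\ni x_0$ be a bounded component of $\{V<c\}$ with no critical point on its boundary, and let $x\in\partial\Omega$ be farthest from $x_0$. Near $x$ we have $V\ge c$ on the tangent hyperplane. So $H(x)$ is positive semidefinite on this hyperplane, and $x$ has index at most one.

### 2.2. The rank of a step

Let $v$ be a unit eigenvector for $\lambda_1(x)$. The IMA is based on the auxiliary function
$$L(y;x)=V(y)-2V\big(x+(v\otimes v)(y-x)\big),\tag{1}$$
with the second term replaced in computations by its quadratic Taylor polynomial [5]. In both forms, $\nabla_y^2L(y;x)-H(y)$ is a multiple of $v\otimes v$. In the convergence theory [5, Theorem 1], the next iterate minimizes $L(\cdot\,;x)$ over a neighborhood of $x$ on which this function is convex.

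More generally, suppose that $\nabla^2L$ is positive semidefinite on a set $U$ and that $\nabla^2L-H$ has rank at most $r$ there. Then $H$ is positive semidefinite on the kernel of the difference, so every point of $U$ has index at most $r$.

We therefore say that a step from $x$ to $x'$ *has rank at most $r$* if both points lie in a connected set on which the index is at most $r$. The length of the step is not restricted. Examples are:

- continuous motion through points of index at most $r$;
- a subproblem that is convex on a connected set containing both points, and whose objective differs from $V$ by an affine function plus any smooth function of $r$ linear coordinates;
- a convex minimization of $V$ under $r$ linear constraints, started from a feasible point.

**Proposition 1.** *Let $\partial\Omega$ be a wall of index $k$ around $x_0$. Then all branching points of $x_0$ lie in $\Omega$. A sequence that starts in $\Omega$ and moves by steps of rank at most $k-1$ stays in $\Omega$, and has no transition state as a limit point.*

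**Proof.** A connected set on which the index is less than $k$ misses $\partial\Omega$. If it meets $\Omega$, it is therefore contained in $\Omega$. This applies to the closure of the convex region and to each step. Finally, $\overline\Omega$ contains no transition state. □

Corrections of rank $d$ can always make a subproblem convex, since $V+C|y|^2$ is convex on a given ball for large $C$. A wall of index $d$ is thus the strongest possible obstruction of this kind.

## 3. Walls in an arbitrary well

### 3.1. The threshold

Fix a bounded open set $D\ni x_0$ whose closure contains no other critical point. A typical choice is the part of the well below a given energy. Define
$$\mu_k=\sup_p\ \min_{x\in p}\ \lambda_k(x),\tag{2}$$
where $p$ ranges over the continuous paths in $\overline D$ from $x_0$ to $\partial D$. We say that a wall $\partial\Omega$ lies *in $D$* if $\overline\Omega\subset D$.

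**Theorem 1.** *Let $V\in C^\infty(\mathbb R^d)$, let $x_0$ and $D$ be as above, and let $1\le k\le d$.*

(1) *If $W\in C^2$ and $\|\nabla^2W-\nabla^2V\|<\mu_k$ on $\overline D$, then $W$ has no wall of index $k$ around $x_0$ in $D$.*

(2) *For every $\mu>\max\{\mu_k,0\}$ and $\varepsilon>0$ there is $\varphi\in C_c^\infty(D\setminus\{x_0\})$ with*
$$\|\varphi\|_{C^1}<\varepsilon,\qquad -\mu I\preceq\nabla^2\varphi\preceq\varepsilon I,\tag{3}$$
*such that $W=V+\varphi$ has a wall of index $k$ around $x_0$ in $D$. The potentials $V$ and $W$ have the same critical points and coincide near them.*

Thus $\max\{\mu_k,0\}$ is the infimum of the changes in the Hessian, in the uniform norm, that create a wall of index $k$ in $D$. The same threshold would result if the matrices $H(x)$ could be changed freely, with no requirement that they remain the Hessian of a function. The perturbation in (2) preserves the energies and vibrational frequencies of all minima and transition states.

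**Corollary 1.** *For every $d\ge2$ there is a coercive polynomial on $\mathbb R^d$ with exactly three critical points, all nondegenerate: two minima and one index-1 saddle point. Each minimum has a wall of index $d$ around it.*

### 3.2. Changing the curvature in one direction

Call an open set $N\subset D\setminus\{x_0\}$ *separating* if it contains $\partial\Omega$ for some open set $\Omega$ with $x_0\in\Omega$ and $\overline\Omega\subset D$.

The second derivative of a periodic function has mean zero, so a corrugation has the desired curvature only outside certain slabs. We use two corrugations with disjoint slabs, one on the inner side of $N$ and one on the outer side. A new boundary can then wind between the two families of slabs.

**Lemma 1.** *Let $N$ be separating, let $e$ be a unit vector, and let $a\in\mathbb R$ and $\delta>0$. There is $\varphi\in C_c^\infty(N)$ with $\|\varphi\|_{C^1}<\delta$ and $\|\nabla^2\varphi\|<3|a|+\delta$ such that*
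$$N'=\{x\in N:\ \|\nabla^2\varphi(x)-a\,e\otimes e\|<\delta\}$$
*is separating.*

**Proof.** Take $\Omega$ as in the definition. Mollify the function equal to $-2$ on $\Omega$ and to $2$ elsewhere, using a radius smaller than the distance from $\partial\Omega$ to the complement of $N$. The result $\psi$ is smooth, with values in $[-2,2]$ and $\psi(x_0)=-2$. The set $\{|\psi|<2\}$ has compact closure in $N$, and $\{\psi<2\}$ has compact closure in $D$.

Choose nonnegative smooth functions $\chi_-$ and $\chi_+$ on $\mathbb R$, with compact supports in $(-2,\frac12)$ and $(-\frac12,2)$ respectively. We require $\chi_-+\chi_+\le1$, with equality on $[-1,1]$.

The set where $\cos2\pi t>\frac12$ occupies one third of a period. Hence there is a smooth 1-periodic function $\omega$ with mean one and $0\le\omega\le4$ that vanishes outside this set. Let $f$ be a periodic solution of $f''=1-\omega$. Then $|f''|\le3$.

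For small $\eta>0$, put $t=\langle x,e\rangle/\eta$ and
$$\varphi(x)=a\eta^2\big[\chi_-(\psi(x))\,f(t)+\chi_+(\psi(x))\,f(t+\tfrac12)\big].$$
Then $\varphi\in C_c^\infty(N)$ and $\|\varphi\|_{C^1}=O(\eta)$. Uniformly in $x$,
$$\nabla^2\varphi=a\big[\chi_-(\psi)f''(t)+\chi_+(\psi)f''(t+\tfrac12)\big]\,e\otimes e+O(\eta).\tag{4}$$
This gives both norm bounds when $\eta$ is small.

Now let $\Omega'=\{x:\psi(x)<\cos2\pi t\}$. This open set contains $x_0$, and its closure lies in $D$. On $\partial\Omega'$ we have $\psi=\cos2\pi t\in[-1,1]$, so $\partial\Omega'\subset N$.

Consider a point of $\partial\Omega'$. If $\omega(t)\ne0$, then $\psi>\frac12$ and $\chi_-(\psi)=0$. If $\omega(t+\frac12)\ne0$, then $\psi<-\frac12$ and $\chi_+(\psi)=0$. The bracket in (4) therefore equals $\chi_-(\psi)+\chi_+(\psi)=1$. Thus $\partial\Omega'\subset N'$ for small $\eta$. □

### 3.3. Proofs of the results

**Proof of Theorem 1.** For (1), choose a path in (2) on which $\lambda_k$ exceeds the maximum of $\|\nabla^2W-\nabla^2V\|$ over $\overline D$. By Weyl's inequality, the $k$-th eigenvalue of $\nabla^2W$ is positive along this path. The path would have to cross any wall in $D$.

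For (2), fix numbers
$$\max\{\mu_k,0\}<\nu_0<\nu_1<\nu_2<\nu<\mu,\qquad \nu_1\ne\lambda_k(x_0).$$
We first find an open set $\Omega_0\ni x_0$ with $\overline{\Omega_0}\subset D$ and $\lambda_k\le\nu_1$ on its boundary. If $\lambda_k(x_0)<\nu_1$, take a small ball. Otherwise take the component of $\{\lambda_k>\nu_1\}$ that contains $x_0$. Its closure lies in a component of $\{\lambda_k>\nu_0\}$. That component is path connected, so by (2) it cannot meet $\partial D$. Hence $\overline{\Omega_0}\subset D$.

Let $N_0$ be an open neighborhood of $\partial\Omega_0$, with compact closure in $D\setminus\{x_0\}$, on which $\lambda_k<\nu_2$. Choose $\delta>0$ such that
$$2\delta<\varepsilon,\qquad \nu+2\delta<\mu,\qquad \nu-\delta>\nu_2,\qquad \delta<\min_{\overline{N_0}}|\nabla V|,$$
and an integer $m>3\nu/\delta$.

Apply Lemma 1 successively $md$ times, with $a=-\nu/m$ and tolerance $\delta/(md)$, letting $e$ run cyclically through the coordinate vectors. This gives separating sets $N_0\supset N_1\supset\dots\supset N_{md}$ and functions $\varphi_i\in C_c^\infty(N_{i-1})$. Put $\varphi=\sum_i\varphi_i$. Since $\|\varphi\|_{C^1}<\delta$, no critical point is created.

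For $x\in N_0$, let $i$ be the largest index with $x\in N_i$. The first $i$ terms of $\nabla^2\varphi(x)$ add up, with error at most $i\delta/(md)$, to a diagonal matrix between $-\nu I$ and $0$. If $i<md$, the next term has norm less than $3\nu/m+\delta/(md)$. All later terms vanish at $x$. Hence
$$-(\nu+2\delta)I\preceq\nabla^2\varphi(x)\preceq2\delta I,$$
which proves (3).

On $N_{md}$ we have $\nabla^2\varphi\preceq-(\nu-\delta)I$. The $k$-th eigenvalue of $\nabla^2W$ there is less than $\nu_2-(\nu-\delta)<0$. Since $N_{md}$ is separating, it contains the required wall. □

**Proof of Corollary 1.** Start from $(x_1^2-1)^2+x_2^2+\dots+x_d^2$. Apply Theorem 1 with $k=d$ in the balls of radius $\frac12$ around the two minima. The resulting smooth potential $W$ has the required critical points and walls, and $\langle x,\nabla W\rangle>0$ for $|x|\ge2$.

Approximate $W$ in $C^2$ on $\{|x|\le4\}$ by a polynomial $P$, and set $Q=P+(|x|^2/9)^M$. On $\{|x|\le2\}$ the added term tends to zero in $C^2$ as $M\to\infty$. For a close approximation and large $M$, the three nondegenerate critical points and the two walls persist, and there is no other critical point in this ball.

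For $2\le|x|\le4$, both terms of $Q$ have positive radial derivative. For $|x|\ge4$ and large $M$, the radial derivative of the added term dominates that of $P$. So $Q$ has no further critical points. It is coercive when $2M>\deg P$. □

## 4. A polynomial example

The walls of Section 3 are built from many nested length scales, and Corollary 1 gives no bound on the degree. We now obtain walls of large index by a different mechanism. At points of low index, $n$ variables are forced to stay near S-shaped curves driven by the common parameter $|x|^2$. The curves are nested so that a path out of the well must at some moment have all $n$ variables on their unstable branches.

### 4.1. The potential

Let $n\ge2$. Take real $b\times a$ matrices $\Gamma_1,\dots,\Gamma_n$ and write $\Gamma(\xi)=\sum_j\xi_j\Gamma_j$. Assume that for some $0<\rho\le1$,
$$\|\Gamma_j\|\le1,\qquad \sigma_n(\Gamma(\xi))\ge\rho|\xi|\quad\text{for all }\xi\in\mathbb R^n,\tag{5}$$
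where $\sigma_n$ is the $n$-th largest singular value. Two choices are given in Section 4.5.

The variables are $x=(s,\zeta,u,w)\in\mathbb R\times\mathbb R^n\times\mathbb R^a\times\mathbb R^b$. Put
$$K=2500\,n^2/\rho,\qquad \Lambda=nK,\qquad Z_j=\Lambda\zeta_j+K\langle w,\Gamma_ju\rangle .$$
With $\gamma_j=1+j/n$, define
$$p_j(z)=1+(1+\gamma_j)(z-1)^3-\gamma_j(z-1),\qquad P_j(z)=\int_0^zp_j .$$
The potential is the following polynomial of degree eight:
$$V(x)=20n|x|^2+|\zeta|^2+|u|^2+|w|^2+\sum_{j=1}^n\big(P_j(Z_j)-|x|^2Z_j\big).\tag{6}$$

**Theorem 2.** *Assume (5), and let $B=\{|x|^2\le2\}$. The potential (6) has the following properties.*

(1) *The origin is a nondegenerate local minimum, and it is the only critical point in $B$.*

(2) *There is an open set $\Omega$ with $0\in\Omega\subset B$ and $\lambda_n\le-1$ on $\partial\Omega$. In particular, $\partial\Omega$ is a wall of index $n$.*

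(3) *Outside $B$ there are two nondegenerate index-1 saddle points, each joined to the origin by a steepest descent path.*

Parts (1) and (2) are proved below, and part (3) in Appendix A. The polynomial (6) describes a metastable well and is not bounded below. Parts (1) and (2) remain true for any smooth potential that agrees with it near $B$.

We use the notation
$$t=|x|^2,\qquad \theta=20n-\sum_jZ_j,\qquad r_j=p_j(Z_j)-t .$$
Thus $\theta$ and $r_j$ are the derivatives of $20nt+\sum_j(P_j(Z_j)-tZ_j)$ with respect to $t$ and $Z_j$. For a direction $\dot x=(\dot s,\dot\zeta,\dot u,\dot w)$, let $\dot Z_j=\langle\nabla Z_j,\dot x\rangle$. Differentiating twice gives
$$\begin{aligned}\langle\dot x,H\dot x\rangle={}&2\theta|\dot x|^2+2\big(|\dot\zeta|^2+|\dot u|^2+|\dot w|^2\big)+2K\langle\dot w,\Gamma(r)\dot u\rangle\\&+\sum_jp_j'(Z_j)\dot Z_j^2-4\langle x,\dot x\rangle\sum_j\dot Z_j .\end{aligned}\tag{7}$$
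We also have
$$p_j(z)=z\Big[(1+\gamma_j)\big(z-\tfrac32\big)^2+\tfrac{3-\gamma_j}{4}\Big].\tag{8}$$
Since $1<\gamma_j\le2$, the bracket is at least $\frac14$. It is also at least $|z|/8$, as one sees by treating $|z|\le2$ and $|z|\ge2$ separately.

### 4.2. The well

At the origin, $\theta=20n$, $r=0$ and $p_j'(0)>0$. So the gradient vanishes and (7) is positive definite.

To exclude other critical points in $B$, use the vector field $X=(s,2\zeta,u,w)$. It satisfies $\langle X,\nabla Z_j\rangle=2Z_j$ and $\langle X,\nabla t\rangle=2\hat t$, where $\hat t=t+|\zeta|^2$. On $B$ we have $t\le\hat t\le4$. By (8),
$$\begin{aligned}\tfrac12\langle X,\nabla V\rangle&\ge\theta\hat t+\sum_jr_jZ_j\\&\ge20n\hat t+\sum_j\big(\tfrac14Z_j^2-2\hat t|Z_j|\big)\\&\ge20n\hat t-4n\hat t^{\,2}\ \ge\ 4n\hat t .\end{aligned}$$
This is positive for $x\ne0$, which proves part (1).

### 4.3. Two sources of negative curvature

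Set $\eta=1/(20n)$.

**Lemma 2.** *Let $x\in B$. Then $\lambda_n(x)\le-1$ in each of the following cases:*

(a) $|r|\ge\eta$;

(b) $|Z_j-1|\le\frac14$ *for all $j$.*

**Proof.** In each case we find an $n$-dimensional space of directions on which (7) is at most $-|\dot x|^2$.

(a) By (8), $|Z_j|\le4|p_j(Z_j)|\le4|r_j|+8$. Therefore
$$\theta+1\le29n+4n|r|\le600n^2|r| .$$
Let $u^{(i)}$ and $w^{(i)}$ be orthonormal right and left singular vectors for the $n$ largest singular values of $\Gamma(r)$. Take $(\dot u,\dot w)$ in the span of the $n$ vectors $(u^{(i)},-w^{(i)})$, and write $q^2=|\dot u|^2+|\dot w|^2$. By (5),
$$2\langle\dot w,\Gamma(r)\dot u\rangle\le-\rho|r|q^2 .$$

Complete the direction by setting $\dot s=0$ and
$$\dot\zeta_j=-\tfrac1n\big(\langle\dot w,\Gamma_ju\rangle+\langle w,\Gamma_j\dot u\rangle\big).$$
Then every $\dot Z_j$ vanishes, and so does the second line of (7). Also $|\dot\zeta_j|\le\sqrt2\,q/n$, which gives $|\dot x|^2\le2q^2$. It follows that
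$$\langle\dot x,H\dot x\rangle\le\big(1200n^2-\tfrac12K\rho\big)|r|\,|\dot x|^2=-50n^2|r|\,|\dot x|^2\le-|\dot x|^2 .$$

(b) Here $\theta+1\le21n$ and
$$p_j'(Z_j)\le\tfrac3{16}(1+\gamma_j)-\gamma_j\le-\tfrac12 .$$
Take $\dot x=(0,\dot\zeta,0,0)$, so that $\dot Z_j=\Lambda\dot\zeta_j$. Then (7) is at most
$$\big(42n+4\sqrt{2n}\,\Lambda-\tfrac12\Lambda^2\big)|\dot\zeta|^2 .$$
This is at most $-|\dot\zeta|^2$, because $\Lambda\ge2500n^3$. □

### 4.4. The wall

**Lemma 3.** *Every continuous path in $B$ from the origin to $\partial B$ contains a point satisfying (a) or (b) of Lemma 2.*

**Proof.** Suppose that $|r|<\eta$ along the whole path. Put
$$y_j=Z_j-1,\qquad \tau=t-1,\qquad q_j(y)=(1+\gamma_j)y^3-\gamma_jy .$$
Then
$$|q_j(y_j)-\tau|<\eta\qquad\text{for all }j.\tag{9}$$
The odd cubic $q_j$ has its local maximum $h_j$ at $-c_j$ and its local minimum $-h_j$ at $c_j$, where
$$c_j=\sqrt{\frac{\gamma_j}{3(1+\gamma_j)}},\qquad h_j=\tfrac23\gamma_jc_j .$$
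The numbers $c_j$ increase with $j$ and lie in $(\frac25,\frac12)$. Hence
$$h_n+\eta<1,\qquad h_j-h_{j-1}\ge\frac4{15n}>2\eta\quad(j\ge2).\tag{10}$$

Say that a closed parameter interval *sweeps level $j$* if $\tau$ takes on it a value above $h_j+\eta$ and a value below $-h_j-\eta$. The whole path sweeps level $n$, since $\tau$ runs from $-1$ to $1$.

Suppose that an interval sweeps level $j$. By (9), $q_j(y_j)$ takes values above $h_j$ and below $-h_j$. So $y_j$ takes values above $c_j$ and below $-c_j$. There is therefore a closed subinterval on which $y_j$ stays in $[-c_j,c_j]$ and attains both endpoints. At these endpoints, (9) gives $\tau>h_j-\eta$ and $\tau<-h_j+\eta$. If $j\ge2$, this subinterval sweeps level $j-1$ by (10).

Descending from $j=n$ to $j=1$, we obtain an interval on which $|y_j|\le c_j$ for all $j$, and which contains a point with $y_1=0$. At that point, (9) gives $|\tau|<\eta$, and hence $|q_j(y_j)|<2\eta$ for all $j$. For $|y|\le c_j$ we have
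$$|q_j(y)|=|y|\big(\gamma_j-(1+\gamma_j)y^2\big)\ge\tfrac23|y| .$$
So $|y_j|<3\eta<\frac14$ for all $j$, which is (b). □

To prove part (2) of Theorem 2, let $\Omega$ be the component of the open set $\{\lambda_n>-1\}$ that contains the origin. It is path connected, so by Lemmas 2 and 3 it cannot meet $\partial B$. Thus $\Omega\subset B$, and $\lambda_n\le-1$ on $\partial\Omega$. □

### 4.5. Choice of the matrices

**Corollary 2.** *Let $n\ge2$.*

(1) *In dimension $d=4n$, Theorem 2 holds with the explicit choice*
$$\langle w,\Gamma_ju\rangle=\sum_{i=1}^nu_iw_{i+j-1},\qquad u\in\mathbb R^n,\quad w\in\mathbb R^{2n-1},\quad \rho=4^{-n}.$$

(2) *In dimension $d=7n+1$, there are matrices for which Theorem 2 holds with $\rho=1/(100n)$. For this potential, $\lambda_n\le-\frac12$ at every point within distance $d^{-C}$ of the wall, where $C$ is an absolute constant.*

**Proof.** (1) Each $\Gamma_j$ is a shift and has norm one. Identify vectors with polynomials through their coefficients. Then $\Gamma(\xi)u$ is the product of $\xi$ and $u$. The Mahler measure $\mathcal M$ is multiplicative and satisfies $2^{-\deg f}|f|\le\mathcal M(f)\le|f|$, where $|f|$ is the Euclidean norm of the coefficients [15]. Hence
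$$|\Gamma(\xi)u|\ge\mathcal M(\xi)\mathcal M(u)\ge4^{-n}|\xi||u| ,$$
which is (5).

(2) Let $e_1,\dots,e_{3n}$ be independent uniformly distributed unit vectors in $\mathbb R^n$, and put $\Gamma(\xi)=\operatorname{diag}(\langle e_i,\xi\rangle)$. Then $\|\Gamma_j\|\le1$. Fix a $\rho$-net of the unit sphere with at most $(3/\rho)^n$ points.

If (5) fails, then some point $\xi$ of the net satisfies $|\langle e_i,\xi\rangle|<2\rho$ for at least $2n$ indices $i$. For fixed $\xi$ and $i$, this inequality has probability at most $2\rho\sqrt n$. The probability of failure is therefore at most
$$(3/\rho)^n\,2^{3n}\,(2\rho\sqrt n)^{2n}=(96n\rho)^n<1 .$$

For a successful choice, $K=O(n^3)$. On $\{|x|\le2\}$, each $Z_j$ and its derivatives are $O(nK)$. So the Lipschitz constant of $H$ on this ball is bounded by a fixed power of $d$. The last assertion follows from Weyl's inequality. □

## 5. Summary

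The convergence theory of iterative minimization rests on convex subproblems of rank one. It cannot be extended to a general guarantee for searches that start at a local minimum, whichever branching point is chosen. Nor does it help to correct more modes. Convex subproblems can require rank $d$ on a polynomial double well, and rank $d/4$ on an explicit polynomial of degree eight. For any smooth well, the max-min value (2) gives the exact margin in the Hessian before a wall can appear.

These results do not show that the gentlest ascent dynamics, or the IMA with a truncated inner solver, fails on our examples. Those methods remain defined where the subproblem is not convex, and a proximal term as in [7] is a correction of full rank. What follows from our results is that a successful search on these examples must jump over a wall or pass through points of high index.

We have not determined whether a wall of the full index $d$ can occur with degree bounded independently of $d$, or with inverse polynomial thickness as in Corollary 2.

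## Appendix A. The transition states of the polynomial example

We prove part (3) of Theorem 2. The potential is invariant under $(u,w)\mapsto(-u,-w)$. So the subspace $E=\{u=w=0\}$ is invariant under the gradient flow, critical points of $V|_E$ are critical points of $V$, and $H$ is block diagonal at points of $E$. On $E$ we have $Z=\Lambda\zeta$ and $V=F(t,Z)$, where
$$F(t,Z)=20nt+\sum_j\big(P_j(Z_j)+Z_j^2/\Lambda^2-tZ_j\big).$$

*Critical points with $s=0$.* Here $t=|Z|^2/\Lambda^2$, and
$$\langle x,\nabla V\rangle=2(20n+1)t+\sum_jZ_jp_j(Z_j)-3t\sum_jZ_j .$$
By (8) and Chebyshev's sum inequality,
$$\sum_jZ_jp_j(Z_j)\ge\frac18\sum_j|Z_j|^3\ge\frac{\Lambda^2t}{8n}\sum_j|Z_j|\ge3t\sum_j|Z_j| .$$
So the origin is the only critical point in $E$ with $s=0$.

*Critical points with $s\ne0$.* On each of the half-spaces $s>0$ and $s<0$ of $E$, we may use $(t,Z)$ as coordinates, subject to $t>|Z|^2/\Lambda^2$. With $\tilde p_j(z)=p_j(z)+2z/\Lambda^2$, the critical point equations are
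$$\tilde p_j(Z_j)=t\quad(1\le j\le n),\qquad \sum_jZ_j=20n .\tag{A.1}$$
We have $\tilde p_j<3$ on $(-\infty,2]$, $\tilde p_j'>0$ on $[2,\infty)$, and $\tilde p_j(3)>3$. Any solution of (A.1) has some $Z_j\ge20$, and hence $t>3$.

For $t\ge3$, the equation $\tilde p_j(z)=t$ has a unique solution $Z_j(t)>2$. It increases to infinity with $t$, and $Z_j(3)<3$. So (A.1) has exactly one solution $(t_*,Z_*)$. This solution satisfies $|Z_*|^2/\Lambda^2<1<t_*$, and gives two critical points $x_\pm$ with opposite values of $s$. They lie outside $B$.

*Their index.* The second variation of $F$ at $(t_*,Z_*)$ is
$$\sum_j\tilde p_j'(Z_{*j})\dot Z_j^2-2\dot t\sum_j\dot Z_j .\tag{A.2}$$
Completing the squares shows that it has $n$ positive directions and one negative direction. At $x_\pm$ we also have $\theta=0$ and $r=-2Z_*/\Lambda^2$, so $K\|\Gamma(r)\|\le40nK/\Lambda^2<1$. By (7), the $(u,w)$ block of $H$ is positive definite. Thus $x_\pm$ are nondegenerate saddle points of index one.

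*The descent paths.* The unstable manifold of $x_\pm$ lies in $E$. Its tangent has $\dot t\ne0$ by (A.2), so one branch enters $\{t<t_*\}$. The function $F(t_*,\cdot)$ is coercive and has $Z_*$ as its only critical point. Hence $V\ge V(x_\pm)$ on $E\cap\{t=t_*\}$, and the branch cannot return to this sphere. It is therefore bounded, and its limit points are critical points in $E$ of energy below $V(x_\pm)$. The origin is the only possible one. □
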